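# Convergence of Adam for Tame Non-convex Objectives: Nested Step Sizes and Rates Close to $1/K$ at Almost All Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth non-convex objectives, Adam is known to drive the smallest squared gradient norm to zero almost surely at a rate close to $K^{-1/2}$. The rate $1/K$ is known under the Polyak–Łojasiewicz (PL) condition. We show that tame geometry and non-monotone step sizes can nearly replace that condition. For every $r<1$ we give an explicit step size sequence, independent of the problem, with the following property. Suppose that the stochastic gradients are unbiased and bounded, and that Adam uses $\epsilon>0$, $\beta_k\le\beta<1$ and $1-\theta_k=O(1/k)$. If the objective is smooth, Lipschitz, bounded below and globally subanalytic (for example, semialgebraic), then almost surely $\|\nabla f(x^k)\|^2\le k^{-r}$ for all $k$ outside a set of density zero. The same holds on bounded runs for every real analytic objective, and a version with Goldstein stationarity holds without smoothness. No stochastic gradient method has such a guarantee with $r>1$. For Adam with bounded step sizes and $r>2/3$, both the exceptional set and the non-monotonicity are necessary. The results are asymptotic, for a fixed objective.

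**Keywords:** Adam, non-convex optimization, almost sure convergence, non-ergodic convergence, tame functions, step size schedules

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[\ell(x;\xi)],$$
where $f$ may be non-convex and is accessed through stochastic gradients $g^k$. Stochastic gradient descent (SGD) takes the steps $x^{k+1}=x^k-\eta_kg^k$ (Robbins and Monro, 1951). Adam (Kingma and Ba, 2015) adds a momentum parameter $\beta_k$ and rescales each coordinate by a running second moment with parameter $\theta_k$.

After the divergence example of Reddi et al. (2018), convergence of Adam was established under conditions on these hyperparameters (Zou et al., 2019; Défossez et al., 2022). He et al. (2023) worked with step sizes comparable to a non-increasing sequence. They distinguished *ergodic* guarantees, for the best or a random iterate, from *non-ergodic* guarantees, for the current one. They proved an almost sure ergodic rate arbitrarily close to $o(K^{-1/2})$, non-ergodic convergence without a rate, and a non-ergodic rate $O(1/K)$ under the PL condition. Jin et al. (2024) weakened the noise assumptions. These results leave open whether the current iterate can approach the rate $1/K$ without the PL condition.

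A guarantee that is uniform over all smooth objectives cannot improve on $K^{-1/2}$ (Arjevani et al., 2023), but the hard objective there changes with $K$. A fixed training loss is usually *tame*: it is built from finitely many analytic and semialgebraic operations. Tame functions satisfy a Łojasiewicz inequality with some exponent $\vartheta\in[1/2,1)$, which gives almost sure rates for SGD and its momentum variants (Tadić, 2015; Qiu et al., 2024; Weissmann et al., 2024). With step sizes tuned to $\vartheta$, those rates approach $K^{-1/(4\vartheta-1)}$, so they approach $1/K$ only in the PL case $\vartheta=1/2$. Non-smooth tame objectives have been analyzed through stratifications (Davis et al., 2020; Lai and Song, 2025; Chzhen and Schechtman, 2026). For *convex* objectives, recursive regularization gives a squared gradient norm of $\tilde O(1/K)$ (Allen-Zhu, 2018; Foster et al., 2019).

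We show that unmodified Adam comes arbitrarily close to this last exponent on tame non-convex objectives. Table 1 compares the results.

| Work | Objective | Rate | Output |
|---|---|---|---|
| He et al. (2023) | smooth | close to $K^{-1/2}$, a.s. | best iterate |
| He et al. (2023) | smooth, PL | $K^{-1}$, in expectation | every iterate |
| Qiu et al. (2024) | smooth, Łojasiewicz | close to $K^{-1/(4\vartheta-1)}$, a.s. | every iterate |
| Foster et al. (2019) | smooth, convex | $\tilde O(K^{-1})$ | regularized method |
| **This paper** | smooth, tame | close to $K^{-1}$, a.s. | almost all iterates |

*Table 1: Rates for the squared gradient norm.*

Our results are as follows. The first two assume bounded unbiased stochastic gradients. All statements about Adam use the hyperparameter conditions (1) below.

- For each $r<1$, one fixed schedule gives $\|\nabla f(x^k)\|^2\le k^{-r}$ at almost all iterations, almost surely (Theorem 1). This covers smooth, Lipschitz, lower bounded, globally subanalytic objectives, and bounded runs on real analytic objectives. A computable output attains the rate at every large horizon (Corollary 2).
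- Without smoothness, the same rate holds for Goldstein stationarity at any prescribed polynomially small radius (Theorem 3).
- No stochastic gradient method has such a guarantee with an exponent above $1$ (Theorem 4).
- For Adam with bounded step sizes, an exponent above $2/3$ cannot be guaranteed at all iterations. Under the step size condition of He et al. (2023), it cannot even be guaranteed at almost all iterations (Theorem 5).

Section 2 gives the setting and the schedule. Section 3 states the convergence rates, Section 4 states their limits, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Squares, roots and quotients of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We put $\mathcal F^k=\sigma(x^1,g^1,\dots,g^{k-1})$. Positive constants $C,c$ may change between lines. They may depend on the problem and on fixed parameters, but not on the iteration. We write $A\asymp A'$ if $cA\le A'\le CA$.

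### 2.2 Definitions

**Definition 1.** A statement holds *at almost all iterations* if the number of $k\le K$ at which it fails is $o(K)$.

A rate at almost all iterations is weaker than a non-ergodic rate, which allows finitely many exceptions. It is stronger than a rate for the best iterate.

**Definition 2.** A set or map is *definable*, or *tame*, if it is globally subanalytic, that is, definable with parameters in the structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996).

Semialgebraic maps are definable, and so are restrictions of real analytic maps to closed balls. Definability is preserved by composition, finite maxima and first-order formulas.

### 2.3 Assumptions

Let $B$ be a closed ball or all of $\mathbb R^d$. Let $\Omega_B$ be the event that all iterates lie in $B$.

**Assumption 1.** On $B$, the function $f$ is definable, Lipschitz and bounded below. The set-valued map $D$ on $B$ is definable and obeys the chain rule: for every $C^1$ curve $x(s)$ in $B$ and almost every $s$,
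$$(f\circ x)'(s)=\langle h,x'(s)\rangle\quad\text{for all }h\in D(x(s)).$$

**Assumption 2.** On the event $\{x^k\in B\}$, we have $\|g^k\|\le M$ and $h^k:=\mathbb E[g^k\mid\mathcal F^k]\in D(x^k)$.

**Assumption 3.** $D=\{\nabla f\}$, and $\nabla f$ is Lipschitz on $B$.

For tame locally Lipschitz functions, the chain rule holds for the Clarke subdifferential (Davis et al., 2020) and for the output of backpropagation (Bolte and Pauwels, 2021).

If $B=\mathbb R^d$, then $\Omega_B$ is the sure event. If $f$ is real analytic and the unbiased stochastic gradients are bounded on bounded sets, the assumptions hold on every ball. Our conclusions then hold almost surely on the event that the run is bounded.

### 2.4 Adam Algorithm and Nested Step Sizes

Starting from $x^1$ and $m^0=v^0=0$, Adam computes
$$m^k=\beta_km^{k-1}+(1-\beta_k)g^k,\qquad v^k=\theta_kv^{k-1}+(1-\theta_k)(g^k)^2,\qquad x^{k+1}=x^k-\eta_k\frac{m^k}{\sqrt{v^k+\epsilon}}.$$
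Throughout, the hyperparameters are deterministic, $\eta_k>0$, and
$$\epsilon>0,\qquad 0\le\beta_k\le\beta<1,\qquad 0\le\theta_k\le1,\qquad 1-\theta_k=O(1/k).\tag{1}$$
This includes $\theta_k=1-1/k$. The choice $\theta_k\equiv1$ gives SGD, with or without momentum.

**The nested schedule.** Fix integers $J\ge p\ge10$. For $b=2,3,\dots$, put $n=b^{p^2}$ and define finite lists of step sizes, called *blocks*. The list $W_{b,J+1}$ is empty. For $j=J,\dots,4$, the block of *level* $j$ is
$$W_{b,j}=\big(\underbrace{b^{-pj},\dots,b^{-pj}}_{n\text{ times}},\ W_{b,j+1}\big)\quad\text{repeated }b\text{ times}.$$
A copy of $W_{b,4}$ is a *cycle*. *Stage* $b$ consists of $b^{2p}$ cycles, and the schedule runs the stages in order.

A cycle has $\asymp b^{p^2+J-3}$ iterations, and a fraction $1-O(1/b)$ of them lie in blocks of level $J$. During stage $b$,
$$k\asymp b^{p^2+2p+J-2}.\tag{2}$$
For $J=p$ large, the step size moves repeatedly between about $k^{-4/p}$ and about $k^{-1}$.

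Repeated cooling appears in warm restarts (Loshchilov and Hutter, 2017). Recursive schedules were used for convex problems by Kelner et al. (2022) and Altschuler and Parrilo (2025).

## 3 Convergence of Adam at Almost All Iterations

### 3.1 Smooth Objectives

**Theorem 1.** *Suppose that Assumptions 1–3 and (1) hold. Use the nested schedule with $J=p$, and put $r=1-8/p$. There is $c>0$ such that, almost surely on $\Omega_B$,*
$$\#\{k\le K:\ \|\nabla f(x^k)\|^2>k^{-r}\}=O(K^{1-c}).$$

*Proof.* See Appendix B.6.

The schedule uses no information about the objective, the dimension or the noise. Large steps settle the flat directions, and smaller steps then remove the noise in the steeper ones.

On a non-convex objective, a block of small steps may instead be spent falling down a short steep slope. A bound on the total decrease of $f$ does not prevent this from happening in every such block. The main step of the proof, Proposition 14, shows that on a tame objective these falls are confined to a few short time intervals. Most blocks miss them.

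### 3.2 Minimum, Uniform and Selected Outputs

**Corollary 2.** *Under the conditions of Theorem 1, the following hold.*

1. *$\min_{k\le K}\|\nabla f(x^k)\|^2=O(K^{-r})$ almost surely on $\Omega_B$.*
2. *If $\tau$ is uniform on $\{1,\dots,K\}$ and independent of the run, then $\mathbb P(\Omega_B\cap\{\|\nabla f(x^\tau)\|^2>\tau^{-r}\})\to0$.*
3. *Consider the level-$J$ blocks of the last cycle completed by time $K$. Score each by the norm of its mean stochastic gradient plus the diameter of its iterates. Let $\hat x^K$ be any iterate of a block with the smallest score. Then $\|\nabla f(\hat x^K)\|^2=O(K^{-r})$ almost surely on $\Omega_B$.*

*Proof.* See Appendix B.6.

### 3.3 Non-smooth Objectives

Let $D_\rho(x)$ be the convex hull of the sets $D(x')$ with $x'\in B$ and $\|x'-x\|\le\rho$. This is the Goldstein enlargement of $D$.

**Theorem 3.** *For every $r<1$ and $s>0$ there are $p$ and $J$, depending only on $r$ and $s$, with the following property. Under Assumptions 1–2 and (1), almost surely on $\Omega_B$, Adam with the nested schedule satisfies*
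$$\operatorname{dist}\big(0,D_{k^{-s}}(x^k)\big)^2\le k^{-r}$$
*at almost all iterations.*

*Proof.* See Appendix B.6.

Over all Lipschitz objectives, the optimal worst-case cost of accuracy $\varepsilon$ at radius $\rho$ is of order $\rho^{-1}\varepsilon^{-3}$ (Cutkosky et al., 2023). For a fixed tame objective, Theorem 3 brings the two exponents arbitrarily close to $0$ and $2$.

## 4 Limits of Non-ergodic Convergence

### 4.1 The Exponent One Is Optimal

Let $\psi(0)=0$ and $\psi'(x)=\max\{-2,\min\{x,2\}\}$. For $a\in(-1,1)$, consider
$$f_a(x)=\psi(x)-ax,\qquad g^k=\psi'(x^k)-\xi^k,\tag{3}$$
where the $\xi^k\in\{-1,1\}$ are independent with mean $a$. Assumptions 1–3 hold with $B=\mathbb R$.

**Theorem 4.** *Consider any method, possibly randomized, that computes $x^k$ from $g^1,\dots,g^{k-1}$. Let $r>1$. For Lebesgue almost every $a$, almost surely, $|f_a'(x^k)|^2>k^{-r}$ at almost all iterations.*

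*Proof.* See Appendix C.1.

This is the classical limit on estimating a mean, stated in the present mode of convergence.

### 4.2 A Barrier at Two Thirds

**Theorem 5.** *Let $2/3<r<1$, and fix hyperparameters that satisfy (1) and $\sup_k\eta_k<\infty$.*

1. *There are a one-dimensional convex problem satisfying Assumptions 1–3 with $B=\mathbb R$, and an initial point, for which Adam has $|f'(x^k)|^2>k^{-r}$ infinitely often with positive probability.*
2. *If also $\eta_k\asymp\alpha_k$ for a non-increasing sequence $(\alpha_k)$, they can be chosen so that these iterations have positive upper density with positive probability.*

*Proof.* See Appendix C.2.

Thus, for $r>2/3$, the exceptional set in Theorem 1 cannot be removed. Moreover, the condition $\eta_k\asymp\alpha_k$ of He et al. (2023) costs a power of $k$ in this mode of convergence.

## 5 Conclusion

On tame objectives with bounded stochastic gradients, and under (1), nested step sizes give Adam every exponent below the statistical limit $1$ at almost all iterations. Requiring the bound at all iterations, or requiring essentially monotone step sizes, limits the exponent to at most $2/3$.

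The constants come from compactness arguments and depend on the objective and its dimension. We give no estimate of when the asymptotic regime begins, and we claim no rate in expectation.

## Appendix A. Technical Lemmas

We use the following published results.

**(F1) Tame geometry** (van den Dries and Miller, 1996).

- The fibers of a definable family have a bounded number of connected components.
- Non-empty fibers admit a definable choice of points.
- For each finite $l$, a definable set is a finite disjoint union of $C^l$ cells. These are submanifolds definably $C^l$-diffeomorphic to open boxes.
- For a non-empty definable set $Z$, $\dim(\overline Z\setminus Z)<\dim Z$.
- A definable function of one variable is $C^1$ off a finite set and grows at most polynomially.

Fix a free ultrafilter on $\mathbb N$. "For most $\nu$" means for all $\nu$ in a set of this ultrafilter. Limits in $\nu$ are taken along it, so every bounded sequence converges.

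**(F2) Definability of types over the reals** (Marker and Steinhorn, 1994). If $A$ is a definable set of pairs $(w,v)$ and $(w_\nu)$ is any sequence, then $\{v:(w_\nu,v)\in A\text{ for most }\nu\}$ is definable.

**(F3) Lipschitz selection** (Fefferman and Shvartsman, 2018, Theorem 1.1). Let $F$ assign a non-empty compact convex subset of $\mathbb R^l$ to each point of a metric space. Suppose that $F$ has a $\lambda$-Lipschitz selection on every set of at most $2^l$ points. Then it has a $C_l\lambda$-Lipschitz selection on the whole space.

**Lemma 6.** *For a definable family of real functions $\varphi_w$ of one variable, there is $C$ such that, for all $w$ and $\lambda>0$, the set*
$$\{s:\ \varphi_w\text{ is }C^1\text{ near }s,\ |\varphi_w'(s)|>\lambda|\varphi_w(s)|\}$$
*has measure at most $C/\lambda$.*

*Proof.* The set has boundedly many components, so it suffices to bound their lengths. On a component, $\varphi_w$ is strictly monotone and has at most one zero.

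If the bound fails, then for each $R>0$ some component contains a closed interval of length $R/\lambda$ without a zero. Choose $w$, $\lambda$ and the interval definably in $R$. The ratio of the larger to the smaller endpoint value of $|\varphi_w|$ is then a definable function of $R$ that is at least $e^R$. This contradicts (F1). ∎

For a function $y$ on $[s,t]$, let $[y]^2$ be the sum of its squared increments over all dyadic subintervals of $[s,t]$, including $[s,t]$ itself. The next lemma is a form of the inequality of Young (1936).

**Lemma 7.** *For Lipschitz $U,y:[s,t]\to\mathbb R^d$, we have $\big|\int_s^t\langle U-U(s),dy\rangle\big|\le[U][y]$.*

*Proof.* Bisecting an interval changes the left Riemann sum by the inner product of the increment of $U$ on the left half and that of $y$ on the right half. Sum over all bisections and apply Cauchy–Schwarz. ∎

Put $Q_k=\operatorname{diag}\sqrt{v^k+\epsilon}$. For a window of iterations $k_0\le k<k_1$, define deterministic numbers by
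$$\pi_{k_1}=0,\qquad \pi_k=\beta_k(\eta_k+\pi_{k+1}),\qquad\gamma_k=(1-\beta_k)(\eta_k+\pi_{k+1}).$$

**Lemma 8.** *Under Assumption 2 and (1), on $\Omega_B$ we have $\|m^k\|\le M$ and $cI\preceq Q_k\preceq CI$. Moreover,*
$$(1-\beta)\eta_k\le\gamma_k\le\sum_{i=k}^{k_1-1}\beta^{i-k}\eta_i,\qquad \max\{\pi_k,\pi_{k+1}\}\le\frac{\gamma_k}{1-\beta}.\tag{4}$$
*For $k_0\le k<l\le k_1$,*
$$Q_{k_0}(x^l-x^k)=-\sum_{i=k}^{l-1}\gamma_ig^i+\pi_lm^{l-1}-\pi_km^{k-1}+e_{k,l},\tag{5}$$
*where $\|e_{k,l}\|\le C\frac{k_1-k_0}{k_0}\max_{k\le i\le l}\|x^i-x^k\|$.*

*Proof.* The bounds on $m^k$ and $Q_k$, and (4), follow from the recursions. The recursions also give $\|Q_i-Q_{i-1}\|\le C(1-\theta_i)\le C/i$ and
$$Q_i(x^{i+1}-x^i)=-\eta_im^i=-\gamma_ig^i+\pi_{i+1}m^i-\pi_im^{i-1}.$$
Summing gives (5) with $e_{k,l}=\sum_{i=k}^{l-1}(Q_{k_0}-Q_i)(x^{i+1}-x^i)$. Summation by parts bounds this term. ∎

## Appendix B. Proofs for Section 3

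Sections B.1–B.4 are deterministic and use only Assumption 1. Fix an integer $N\ge1$ and $\delta\in(0,1/2]$.

### B.1 Potentials and Paths

A *potential* is a function
$$\phi(t,y)=a\,f(c(t)+Ay)+\langle q(t),y\rangle-V(t),$$
defined where $c(t)+Ay\in B$. Here $a>0$, $A$ is a $d\times d$ matrix, $c$ and $q$ are vector polynomials of degree at most $N$, and $V$ is a polynomial of degree at most $2N$. Its field is
$$\Gamma_\phi(t,y)=\big\{\big(a\langle h,\dot c\rangle+\langle\dot q,y\rangle-\dot V,\ aA^\top h+q\big):h\in D(c(t)+Ay)\big\}.$$
The pairs $(\phi,\Gamma_\phi)$ form one definable family, and each obeys the chain rule.

A *path* of $\phi$ on a compact subinterval of $[0,1]$ consists of a position $y(t)$, an energy $z(t)$, a measurable sampling point $\hat y(t)$, and a measurable selection $(h_0(t),h(t))\in\Gamma_\phi(t,\hat y(t))$.

Put $E=y+\int h\,dt$. The path has *noise* $\sigma>0$ and *mesh* $\kappa\in(0,1]$ if, with $\mu^2=\sigma\kappa^{\delta-1}$,
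$$\|E(t)-E(s)\|^2\le\sigma|t-s|^{1+\delta},\tag{6}$$
$$\|h\|\le\mu,\quad\operatorname{Lip}y\le\mu,\quad\operatorname{Lip}z\le\mu^2,\quad\|y-\hat y\|\le\mu\kappa,\quad|z-\phi(t,\hat y)|\le\mu^2\kappa.\tag{7}$$
These conditions persist when $\sigma$ is increased. They imply
$$\|y-\hat y\|^2\le\sigma,\qquad\|h\|\,\|y-\hat y\|\le\sigma,\qquad|z-\phi(t,\hat y)|\le\sigma.\tag{8}$$

Take an interval $I=[t_0,t_0+\tau]$, a number $S>0$, and polynomials $c,V$ of degrees at most $N$ and $2N$. The corresponding *zoom* is
$$\tilde y=\frac{y-c}{\sqrt{S\tau}},\qquad\tilde z=\frac{z-V+\langle\dot c,y-c\rangle}{S},\qquad\tilde h=\sqrt{\tau/S}\,(h+\dot c),$$
as functions of $(t-t_0)/\tau$. We transform $\hat y$ like $y$, and $\phi$ like $z$. Substitution gives the following facts.

- The transformed $\phi$ is a potential.
- If $\tau\ge\kappa$ and $c,V$ are constant, the zoom is a path with noise $\sigma\tau^\delta/S$ and mesh $\kappa/\tau$.
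- For general $c,V$, the same holds with noise $C'\sigma\tau^\delta/S$, provided that on $I$
$$\|\dot c\|^2+\|\ddot c\|\,\|y-c\|+|\dot V|\le C\mu^2.\tag{9}$$
- A zoom $(S,c,V)$ followed by a zoom $(S_1,c_1,V_1)$ is a single zoom with data $(SS_1,\ c+c_2,\ V+SV_1-\langle\dot c,c_2\rangle)$. Here $c_2=\sqrt{S\tau}\,c_1$, and all polynomials are written in the original time.

A path is *normalized* if it is defined on $[0,1]$ and $\|y\|,|z|\le1$. An interval $I$ has *excess at most $S$* if some zoom with data $I,S$ satisfies $\|\tilde y\|,|\tilde z|\le1$. In a normalized path, every $I$ has excess at most $1/|I|$, by taking $c=V=0$.

A path is *$\lambda$-steady* if there is a $\lambda$-Lipschitz map $w$ from $G=\{(t,\hat y(t))\}$ to $\mathbb R^d$ with
$$\sup_t\max\big\{\|w(t,\hat y)\|,\ |h_0+\langle w(t,\hat y),h\rangle|\big\}\le\lambda.\tag{10}$$
Paths of time-independent potentials are steady with $w=0$.

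### B.2 Lipschitz Tangent Fields

The fields below play the role of the Lipschitz vector fields in the stratification theory of Mostowski (1985). We obtain them from (F3).

Write $X=(t,y)$. Given a point $P=(X^*,z^*)\in\mathbb R^{d+2}$ and a vector $(\Xi,\zeta)\in\mathbb R^{d+2}$, let $F(X)$ be the set of $u\in\mathbb R^{d+1}$ such that
$$|u_i-\Xi_i|\le\lambda|X_i-X^*_i|\ \text{ for all }i,\qquad|\langle u,H\rangle-\zeta|\le\lambda|\phi(X)-z^*|\ \text{ for all }H\in\Gamma_\phi(X).\tag{11}$$
Call $(\Xi,\zeta)$ *$\lambda$-admissible at $P$* if $F$ has a $\lambda$-Lipschitz selection on every set of at most $2^{d+1}$ points of the domain of $\phi$. This is a definable condition. By (F3), it yields a $C\lambda$-Lipschitz field that satisfies (11) on the whole domain.

Given a sequence of potentials $\phi_\nu$, let $\mathcal T(P)$ be the set of vectors that, for some fixed $\lambda$, are $\lambda$-admissible at $P$ for most $\nu$. Adding and scaling selections shows that $\mathcal T(P)$ is a linear space. By (F2), the map $\mathcal T$ is definable.

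**Lemma 9.** *Let $Z\subset\mathbb R^{d+2}$ be closed, definable and of positive dimension. There is a closed definable $Z'\subset Z$ of smaller dimension such that $Z\setminus Z'$ is a $C^{N+2}$ submanifold and $T_PZ\subset\mathcal T(P)$ at each of its points.*

*Proof.* First fix a definable $C^1$ curve $P(s)=(X^*(s),z^*(s))$. For a potential $\phi$ and $\lambda>0$, call $s$ *bad* if $P'(s)$ is not $\lambda$-admissible at $P(s)$. At each bad $s$, choose $2^{d+1}$ points $X^j(s)$ that witness the failure, definably in $s$, $\lambda$ and the parameters of $\phi$.

Apply Lemma 6 to the coordinates of $X^j-X^l$ and $X^j-X^*$, and to $\phi(X^j)-z^*$. Outside a set of measure $C/\lambda$, each of these functions satisfies $|\varphi'|\le\lambda|\varphi|$, and the chain rule holds along each $X^j$. At a bad $s$ outside this set, the velocities $(X^j)'(s)$ would form a $\lambda$-Lipschitz selection, which is impossible. Hence the bad set has measure at most $C/\lambda$. It also has at most $C$ components, uniformly in $\phi$ and $\lambda$.

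In any interval of parameters, fix more than $C$ points, and take $\lambda$ so large that their spacing exceeds $C/\lambda$. For each $\nu$, one of these points is not bad. Therefore one of them is not bad for most $\nu$. So $P'(s)\in\mathcal T(P(s))$ on a dense set of $s$.

Now decompose $Z$ into $C^{N+2}$ cells, and parametrize a cell of top dimension by a definable diffeomorphism $\Phi$ from a box. For each $i$, the definable set where $\partial_i\Phi\notin\mathcal T(\Phi)$ contains no segment in direction $i$. It therefore has smaller dimension than the box. Let $Z'$ be the closure of the union of the images of these sets, the lower-dimensional cells, and the frontiers of all cells. ∎

### B.3 Force Balance and Energy Inequality

The *energy inequality with constant $\Lambda$* is
$$z(t)-z(s)+\frac{\|y(t)-y(s)\|^2}{2(t-s)}\le\Lambda(t-s)^\delta\qquad\text{for all }s<t.\tag{12}$$

**Lemma 10.** *Let $(y_\nu,z_\nu)$ be uniformly bounded paths of potentials $\phi_\nu$ on a common interval, with noise tending to zero. Suppose that they are steady and satisfy (12), both with uniform constants. Let $(y,z)$ be the pointwise limit, and put $P(t)=(t,y(t),z(t))$.*

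*Let $(\xi_0,\xi,\zeta)\in\mathcal T(P(t_*))$. Assume that $\xi_0=0$, or that the left side of (10) tends to zero. Then there is $C$ such that, for all $t$,*
$$\big|\langle\xi,y(t)-y(t_*)\rangle+\zeta(t-t_*)\big|\le C|t-t_*|\big(|z(t)-z(t_*)|+|t-t_*|^\delta\big).\tag{13}$$

*Proof.* Let $I$ be the interval between $t_*$ and $t$, let $\tau$ be its length, and put $\rho=|z(t)-z(t_*)|+\tau^\delta\ge\tau$. Below, $o(1)$ refers to the limit in $\nu$.

By (12), the values of $z_\nu$ on $I$ lie between its two end values, up to an error $C\tau^\delta$. Summing (12) over each generation of dyadic subintervals also gives
$$[y_\nu]^2\le\sum_{l\ge0}2\tau2^{-l}\Big(|z_\nu(t)-z_\nu(t_*)|+C2^l(\tau2^{-l})^\delta\Big)\le C\tau\rho+o(1).$$
Consequently, on $I$,
$$|z_\nu-z(t_*)|\le C\rho+o(1),\qquad\|y_\nu-y(t_*)\|^2\le C\tau\rho+o(1).$$
Also $[E_\nu]=o(1)$ by (6).

For most $\nu$, take a Lipschitz field $(u_0,u)$ satisfying (11), with time component $u_0$, and take $w$ from (10). The map $u-u_0w$ is uniformly Lipschitz on $G$. Extend it to a uniformly Lipschitz map on $\mathbb R^{d+1}$, and let $U(s)$ be its value at $(s,y_\nu(s))$.

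On $G$ we have
$$\langle u-u_0w,h\rangle=(u_0h_0+\langle u,h\rangle)-u_0(h_0+\langle w,h\rangle),$$
and $|u_0-\xi_0|\le C\tau$ over $I$. Under either hypothesis of the lemma, (8) and (11) therefore give, on $I$,
$$\|U-\xi\|\le C\sqrt{\tau\rho}+o(1),\qquad|\langle U,h\rangle-\zeta|\le C\rho+o(1).$$
Furthermore, $[U]^2\le C(\tau^2+[y_\nu]^2)$.

Finally, use the identity
$$\int_I\langle U,dy_\nu\rangle+\int_I\langle U,h\rangle\,ds=\int_I\langle U,dE_\nu\rangle.$$
By Lemma 7, the right side is $o(1)$, and the first integral is $\int_I\langle\xi,dy_\nu\rangle+O(\tau\rho)+o(1)$. The second is $\zeta\tau+O(\tau\rho)+o(1)$. Passing to the limit proves (13). ∎

**Lemma 11.** *For every $\lambda$ there is $\Lambda$ such that each $\lambda$-steady path with noise at most $1$ satisfies (12).*

*Proof.* *Normalization.* Suppose that the best constants $\Lambda_\nu$ tend to infinity along a sequence of such paths. By (7), the left side of (12) is at most $\frac32\mu^2(t-s)$. For large $\nu$, equality is therefore attained on an interval $[s,t]$ of length $\tau>\kappa$.

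Zoom on this interval with $c=y(s)$, $V=z(s)$ and
$$S=\Lambda_\nu\tau^\delta+\frac{\|y(t)-y(s)\|^2}{2\tau}.$$
The new paths satisfy (12) with constant $1$, and
$$y_\nu(0)=0,\qquad z_\nu(0)=0,\qquad z_\nu(1)+\|y_\nu(1)\|^2=1,\qquad\|y_\nu(1)\|^2\le2.$$
They are therefore uniformly bounded. Their noise is at most $1/\Lambda_\nu$.

The map $w$ becomes $\sqrt{\tau/S}\,w$, which is still $\lambda$-Lipschitz in the new variables. The quantity $h_0+\langle w,h\rangle$ is multiplied by $\tau/S\le1/\Lambda_\nu$. So the left side of (10) tends to zero, and (13) holds for all vectors in $\mathcal T(P(t_*))$.

*Choice of a direction.* For the limit path, put $a=2y(1)$ and
$$\Psi(t)=z(t)+\langle a,y(t)\rangle-\big(\tfrac14\|a\|^2+\tfrac12\big)t.$$
Then $\Psi(0)=0$, $\Psi(1)=\frac12$, and $\Psi(t)-\Psi(s)\le C(t-s)^\delta$ for $s<t$. Hence, for each $l\in(0,\frac12)$, the time $t_l=\inf\{t:\Psi(t)\ge l\}$ satisfies $\Psi(t_l)=l$. These times form an uncountable set $\mathcal A$ on which $\Psi$ is strictly increasing.

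Choose a closed definable set $Z$ of least dimension that contains uncountably many points of $P(\mathcal A)$. The set $Z'$ of Lemma 9 contains only countably many of them. One of the remaining points, say $P(t_*)$, is a limit of others $P(t_j)$. Along a subsequence,
$$\operatorname{sgn}(t_j-t_*)\frac{P(t_j)-P(t_*)}{\|P(t_j)-P(t_*)\|}\longrightarrow(\xi_0,\xi,\zeta)\in T_{P(t_*)}Z\subset\mathcal T(P(t_*)),\qquad\xi_0\ge0.$$

*Contradiction.* Dividing (13) by $\|P(t_j)-P(t_*)\|$ gives $\|\xi\|^2+\zeta\xi_0=0$.

If $\xi_0=0$, then $\xi=0$ and $|\zeta|=1$. This contradicts (13) divided by $|t_j-t_*|$.

If $\xi_0>0$, then
$$\zeta+\langle a,\xi\rangle=-\|\xi\|^2/\xi_0+\langle a,\xi\rangle\le\tfrac14\|a\|^2\xi_0.$$
But $\Psi$ increases on $\mathcal A$, so the left side is at least $(\frac14\|a\|^2+\frac12)\xi_0$. ∎

### B.4 Steep Descents Are Sparse

We now approximate a path by polynomials to high order on most of its time interval. The pattern of subtracting a polynomial, rescaling and repeating comes from regularity theory (Campanato, 1964) and from Yomdin (1987).

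**Lemma 12.** *For any sequence of normalized paths with noise tending to zero, there is a compact interval $I_*\subset(0,1)$ of positive length on which $(y_\nu,z_\nu)$ converges uniformly to a $C^{N+1}$ function.*

*Proof.* *Energy control.* Apply Lemma 9 to the time axis. There is $s_*\in(0,1)$ with $(1,0,0)\in\mathcal T(s_*,0,0)$. For most $\nu$, the resulting Lipschitz fields satisfy
$$|u_0-1|\le\lambda|t-s_*|,\qquad\|u\|\le\lambda\|y\|,\qquad|u_0h_0+\langle u,h\rangle|\le\lambda|\phi_\nu|.$$
On $G$ we have $\|\hat y\|,|\phi_\nu|\le2$ by (8). Thus $w=u/u_0$ makes the paths uniformly steady on a fixed interval around $s_*$.

Restrict to this interval. Lemma 11 gives (12), so Lemma 10 applies to vectors with $\xi_0=0$. The limit $y$ is continuous. Since $z(t)-z(s)\le C(t-s)^\delta$ for $s<t$, the limit $z$ has one-sided limits everywhere. It is therefore continuous outside a countable set.

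*A manifold containing the limit.* Choose a closed definable $Z$ of least dimension that contains $P(t)$ for a dense set of $t$ in some open interval. Take $Z'$ from Lemma 9. By minimality, $P$ avoids $Z'$ on a subinterval. Choose a continuity point $t_*$ in that subinterval. Then $P(t_*)\in Z\setminus Z'$.

By (13), the vertical vector $(0,0,1)$ is not tangent to $Z$ at $P(t_*)$. Near that point, $Z$ therefore has no vertical tangent and lies in the graph of a continuous function $\chi(t,y)$.

Hence $z(t)=\chi(t,y(t))$ for a dense set of $t$ near $t_*$. Approaching any nearby $t$ from both sides in (12) shows that the equality holds there too. So, near $t_*$, the function $P$ is a continuous curve in $Z\setminus Z'$.

*Smoothness.* At any such time, each limit of unit secants of $P$ is a tangent vector $(\xi_0,\xi,\zeta)$ of $Z$. If $\xi_0=0$, then (13) forces $\xi=0$, which has been excluded. The difference quotients of $P$ are therefore bounded. By (13), each of their limit points $(1,v,\varpi)\in T_PZ$ satisfies
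$$\langle\xi,v\rangle+\zeta=0\qquad\text{for all }(0,\xi,\zeta)\in T_PZ.$$

This is a square linear system for $(1,v,\varpi)\in T_PZ$. A solution $(0,v,\varpi)$ of the homogeneous system has $\|v\|^2=0$. It is thus vertical, hence zero. So the system has a unique solution, which is a $C^{N+1}$ function of $P\in Z$. It follows that $P$ is differentiable and solves a $C^{N+1}$ differential equation on $Z$. Take $I_*$ to be a small compact interval around $t_*$.

Finally, the $y_\nu$ are equicontinuous. By (12), the values of $z_\nu$ between two nearby grid points lie between its values at those points, up to a small error. Since the limit is continuous, convergence on finite grids implies uniform convergence. ∎

**Lemma 13.** *There is $\varsigma>0$ such that every normalized path with noise at most $\varsigma$ has the following property. The interval $[0,1]$ can be partitioned into intervals $I$ with $\varsigma\le|I|\le\frac12$, of excess at most $S_I\le1/|I|$, such that*
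$$\sum_I|I|\,\big(S_I/|I|^N\big)^\varsigma\le1.\tag{14}$$

*Proof.* Otherwise, take a counterexample for each $\varsigma=1/\nu$, and let $I_*$ be given by Lemma 12. Cut its complement into four fixed intervals of length at most $\frac12$, and put $S_I=1/|I|$ on them.

Cut $I_*$ into intervals of a small common length $\tau$. On each, use the degree-$N$ Taylor polynomials of the limit as $c$ and $V$. For most $\nu$, their excess is at most $S_I=C\tau^{N+1}$, with $C$ independent of $\tau$.

Fix $\tau$ so small that
$$\sum_I|I|\log\big(S_I/|I|^N\big)\le C+|I_*|\log(C\tau)<0.$$
This sum is the derivative at $\varsigma=0$ of the left side of (14), whose value there is $1$. So this fixed partition satisfies all the requirements for every small $\varsigma$. This is a contradiction. ∎

**Proposition 14.** *Let $\alpha\in(0,\frac12]$ and $N\ge3/\alpha$. There are $C,\varsigma,\omega_0>0$ with the following property. Let $0<\omega\le\omega_0$, and take a normalized path with noise $\omega^3$ and mesh at most $\omega^{10}$. Then $[0,1]$ has a partition into at most $C\omega^{-\alpha}$ intervals, each called good or bad. The bad intervals have total length at most $\omega^\varsigma$. For $s,t$ in the same good interval,*
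$$|z(t)-z(s)|\le C\omega^{-\alpha}(|t-s|+\omega).\tag{15}$$

*Proof.* Start with $I=[0,1]$ and $S_I=1$. Whenever an interval has $|I|\ge\omega^\alpha$ and $S_I>\omega^2$, apply Lemma 13 to its normalized zoom and subdivide it. Excess bounds multiply under composition of zooms. Hence (14) and $S_I\le1/|I|$ hold throughout.

We check that Lemma 13 is applicable. The polynomials of the zoom satisfy $\|y-c\|\le1$ on $I$, so $\|c\|\le2$. Markov's inequality for polynomials then gives, in turn,
$$\|\dot c\|\le C/|I|,\qquad\|\ddot c\|\le C/|I|^2,\qquad|V|\le C/|I|,\qquad|\dot V|\le C/|I|^2.$$
Since $\mu^2=\omega^3\kappa^{\delta-1}\ge\omega^{-2}\ge|I|^{-2}$, condition (9) holds. Also $|I|\ge\kappa$. The zoom thus has noise at most $C\omega^3/S_I\le C\omega\le\varsigma$.

The process terminates, and every final interval has length at least $\varsigma\omega^\alpha$. Call a final interval good if $S_I\le\omega^2$. A bad one has $|I|<\omega^\alpha$, so $S_I/|I|^N\ge\omega^{-1}$. By (14), the bad intervals have total length at most $\omega^\varsigma$.

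On a good interval, $\|y-c\|\le\omega$ and $\|\dot c\|\le C/|I|$. Therefore $|z-V|\le C\omega/|I|$. This gives $|V|\le C$ and then $|\dot V|\le C/|I|$, which proves (15). ∎

### B.5 Blocks of Adam Are Paths

From now on, assume Assumptions 1–2 and (1), and fix
$$\alpha=\frac1{2p},\qquad N=6p,\qquad\delta=\frac1{2(p^2+1)},\qquad\text{so that }(bn)^\delta=b^{1/2}.$$

Consider a block of stage $b$ and level $j$ that occupies the iterations $k_0\le k<k_1$. Put $\eta=b^{-pj}$ and $Q=Q_{k_0}$. Use the weights $\gamma_k$ of Lemma 8 for this block, and set
$$t_k=\sum_{i=k_0}^{k-1}\gamma_i,\qquad T=t_{k_1}.$$
By (4), $\gamma_k\le C\eta$ and $T\asymp bn\eta$.

Let $x(t)$ and $\bar f(t)$ interpolate $x^k$ and $f(x^k)$ linearly at the times $t_k$. Define
$$\Delta=\max\bar f-\min\bar f,\qquad R=\sup_{s<t}\frac{\|x(t)-x(s)\|^2}{t-s},\qquad H=b\eta+b^{-4p-1}R.$$

**Lemma 15.** *Almost surely on $\Omega_B$, the following holds for every block of every sufficiently late stage. For each $S>0$,*
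$$y(t)=\frac{Q^{1/2}(x(Tt)-x^{k_0})}{\sqrt{ST}},\qquad z(t)=\frac{\bar f(Tt)-f(x^{k_0})}{S}\tag{16}$$
*is a path of a time-independent potential, with noise $H/S$ and mesh $1/(bn)$. Moreover, with $\bar h=T^{-1}\sum_k\gamma_kh^k$,*
$$\max\bar f\le f(x^{k_0})+CH,\qquad R+T\|\bar h\|^2\le C(\Delta+H),\qquad H\le2b\eta+b^{-4p}\Delta.\tag{17}$$

*Proof.* Stage $b$ contains polynomially many blocks and pairs of indices. Apply Azuma's inequality to the martingale differences $(g^i-h^i)\mathbf 1_{\{x^i\in B\}}$, and then the Borel–Cantelli lemma. Almost surely on $\Omega_B$, in all late blocks and for all $k_0\le k<l\le k_1$,
$$\Big\|\sum_{i=k}^{l-1}\gamma_i(g^i-h^i)\Big\|^2\le C\log b\sum_{i=k}^{l-1}\gamma_i^2\le C\eta(t_l-t_k)\log b.$$

Let $e(t)$ interpolate $Qx^k+\sum_{i=k_0}^{k-1}\gamma_ih^i$ linearly. By (2), $(k_1-k_0)/k_0\le Cb^{-2p-1}$. Hence (4) and (5) give
$$\|e(t)-e(s)\|^2\le C\big(\eta\log b+b^{-4p-2}R\big)|t-s|.\tag{18}$$
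This holds first at the times $t_k$. It extends to all times by splitting an increment into at most three parts.

The functions $e$, $x$ and $\bar f$ are $C$-Lipschitz. So (18) remains true with an extra factor $(|t-s|/\eta)^\delta$ on the right: for $|t-s|\le\eta$, use the Lipschitz bound. This factor is at most $Cb^{1/2}(|t-s|/T)^\delta$.

Take the potential
$$\phi(y)=\frac{f(x^{k_0}+\sqrt{ST}\,Q^{-1/2}y)-f(x^{k_0})}{S}.$$
For $Tt\in[t_k,t_{k+1})$, put $\hat y(t)=y(t_k/T)$ and $h(t)=\sqrt{T/S}\,Q^{-1/2}h^k$, keeping the last values at $t=1$. Up to an additive constant, $E(t)=Q^{-1/2}e(Tt)/\sqrt{ST}$. Thus (6) holds with $\sigma=H/S$ for large $b$.

With $\kappa=1/(bn)\asymp\eta/T$, we have $\mu^2\ge cb^{1/2}T/S$. The Lipschitz bounds and $\gamma_k\le C\eta$ now give (7) for large $b$.

Apply Lemma 11 with $S=H$. It gives the first bound in (17) and $R\le C(\Delta+H)$. Since
$$T\bar h=e(T)-e(0)-Q(x(T)-x(0)),$$
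inequality (18) gives $T\|\bar h\|^2\le C(H+R)$. Finally, $H\le b\eta+Cb^{-4p-1}(\Delta+H)$, which yields the last bound for large $b$. ∎

### B.6 Proofs of Theorems 1 and 3 and Corollary 2

Work on the event of Lemma 15, with $b$ large.

**Step 1: the function values are bounded.** Let $F$ be the value of $f-\inf_Bf$ at the start of a cycle. For a cycle, $\eta=b^{-4p}$. By (17), $\Delta\le F+CH$, and hence $H\le Cb^{1-4p}(1+F)$.

During the cycle, $1+f-\inf_Bf$ therefore grows by a factor of at most $1+Cb^{1-4p}$. Stage $b$ has $b^{2p}$ cycles, and $\sum_bb^{1-2p}<\infty$. So $f(x^k)$ is bounded.

**Step 2: calm blocks.** Call a block of level $j$ *calm* if
$$\Delta\le S_j:=b^{4p+j-pj}.$$
Since $S_4=b^4$, all late cycles are calm. In a calm block, (17) gives
$$H\le2b^{-4p}S_j,\qquad R+T\|\bar h\|^2\le CS_j.\tag{19}$$

**Step 3: most sub-blocks of a calm block are calm.** Take a calm block of level $j<J$, and put $\omega=b^{-p}$. Use (16) with $S$ a large constant multiple of $S_j$. By (19), this path is normalized and has noise at most $\omega^3$. Its mesh is $b^{-p^2-1}\le\omega^{10}$. So Proposition 14 applies, with $\omega^{-\alpha}=b^{1/2}$.

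The block contains $b$ sub-blocks of level $j+1$. By (4), each occupies a normalized time interval of length at most
$$C(bn\eta\omega+\eta)/T\le C\omega.$$
Consecutive sub-blocks are separated by $n$ steps of size $\eta$, hence by normalized time at least $c/b$.

An interval of length $\tau$ thus meets at most $C(1+b\tau)$ sub-blocks. So all but $C(b^{1/2}+b\omega^\varsigma)$ sub-blocks lie within a single good interval. By (15), the oscillation of $f$ on each of those is at most
$$CS_jb^{1/2}\omega\le S_{j+1}.$$
They are therefore calm.

The number of levels is fixed. Hence, for some $c>0$, all but a fraction $O(b^{-c})$ of the iterations of each late cycle lie in calm blocks of level $J$. By (2), the remaining iterations up to time $K$ number $O(K^{1-c'})$ for some $c'>0$.

**Step 4: calm blocks of level $J$ are nearly stationary.** Here $T\asymp b^{1+p^2-pJ}$. Let $\varrho$ be the diameter of the iterates in the block. By (19),
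$$\|\bar h\|^2\le Cb^{4p+J-1-p^2},\qquad\varrho^2\le RT\le Cb^{4p+J+1+p^2-2pJ}.\tag{20}$$
Also $\bar h\in D_\varrho(x^k)$ for every $k$ in the block.

*Theorem 1.* With $J=p$, Assumption 3 and (20) give
$$\|\nabla f(x^k)\|^2\le C(\|\bar h\|^2+\varrho^2)\le Cb^{-(p^2-5p-1)}.$$
By (2), $k\asymp b^{p^2+3p-2}$. The theorem follows because
$$\frac{p^2-5p-1}{p^2+3p-2}>1-\frac8p.\qquad∎$$

*Theorem 3.* Choose an integer $a$ with $2a-1>2s$, and put $J=ap$. By (2), the two bounds in (20) are powers of $k$ whose exponents tend to $-1$ and $-(2a-1)$ as $p\to\infty$. Take $p$ large. ∎

*Corollary 2.* For large $K$, some $k\in[K/2,K]$ is not exceptional. This proves part 1. Part 2 follows from Theorem 1 by dominated convergence.

For part 3, apply Azuma's inequality as in Lemma 15. In every late block of level $J$, the mean of $g^k-h^k$ has squared norm at most $C\log b/(bn)$. Each late cycle contains a calm block of level $J$, and by Step 4 its squared score is $O(K^{-r})$. In any block of level $J$, every gradient norm is at most $C$ times the score plus this mean error. Apply this to the selected block. ∎

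## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

Condition on the internal randomness of the method. Then $\psi'(x^k)$ is a function of $w=(\xi^1,\dots,\xi^k)$, and $f_a'(x^k)=\psi'(x^k)-a$. For each $w$, the values of $a$ with $|f_a'(x^k)|^2\le k^{-r}$ lie in an interval of length $2k^{-r/2}$. Therefore
$$\int_{-1}^1\mathbb P_a\big(|f_a'(x^k)|^2\le k^{-r}\big)\,da\le2k^{-r/2}\sum_w\sup_a\mathbb P_a(w).$$
By Stirling's formula,
$$\sum_w\sup_a\mathbb P_a(w)=\sum_{j=0}^k\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j}\le C\sqrt k.$$
Since $r>1$, the series $\sum_kk^{-1}\mathbf 1\{|f_a'(x^k)|^2\le k^{-r}\}$ is finite almost surely, for almost every $a$. Kronecker's lemma shows that these iterations have density zero. ∎

### C.2 Proof of Theorem 5

Suppose that the relevant part of the theorem is false. The bound $|f'(x^k)|^2\le k^{-r}$ then holds almost surely on every problem in question: eventually in part 1, and at almost all iterations in part 2. We first deduce
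$$\sum_{k\le K}\eta_k=O(K^{1-r}),\tag{21}$$
and then show that this is too little for a flat objective.

**Step 1: noise on short windows.** Use (3) with $a=0$ and $x^1=0$. Call a window $k\le i<l$ *short* if $l=k+1$ or if $\sum_i\eta_i+(l-k)/k\le c_1$, where $c_1$ is a small constant. We claim that every short window satisfies
$$\mathbb P\Big(|x^k|+|x^l|\ge c\big(\textstyle\sum_i\eta_i^2\big)^{1/2}\Big)\ge\frac1{16}.\tag{22}$$

Put $Y_j=\sum_{i=k}^{j-1}\gamma_i\xi^i$, $Y^*=\max_j|Y_j|$ and $\Sigma^2=\sum_i\gamma_i^2$. Since $|\psi'(x)|\le|x|$, equations (4) and (5) give, for $l>k+1$ and small $c_1$,
$$\max_{k\le j\le l}|x^j|\le C(|x^k|+Y^*+\Sigma).$$
Using (5) again, with $\pi_l=0$, gives
$$|Y_l-\pi_km^{k-1}|\le C(|x^k|+|x^l|)+Cc_1(Y^*+\Sigma).$$
For $l=k+1$, this last inequality follows directly from (5), because the step sizes are bounded.

The variable $Y_l$ is symmetric, independent of $m^{k-1}$, and has fourth moment at most $3\Sigma^4$. By the Paley–Zygmund inequality, the left side is at least $\Sigma/2$ with probability at least $3/32$. By Kolmogorov's inequality, $\mathbb P(Y^*>8\Sigma)\le1/64$. This proves (22) for small $c_1$.

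**Step 2: proof of (21) in part 1.** For large $K$, with probability greater than $15/16$, we have $|x^k|^2\le K^{-r}$ for all $k\ge K$. By (22), every short window starting at or after $K$ has $\sum_i\eta_i^2\le CK^{-r}$.

Let $A=\sum_{K\le i<2K}\eta_i$. A greedy partition splits this range into at most $C(1+A)$ short windows. By Cauchy–Schwarz,
$$A^2\le K\sum_{K\le i<2K}\eta_i^2\le CK^{1-r}(1+A).$$
Hence $A\le CK^{1-r}$. Summing over dyadic ranges gives (21).

**Step 3: proof of (21) in part 2.** Choose an integer $l\asymp\min\{1/\alpha_K,K\}$, with $1\le l\le K$, such that the windows $[k,k+l)$ are short for $K\le k<2K$.

The expected fraction of exceptional iterations tends to zero. So, for large $K$, there is such a $k$ for which $|x^k|^2$ and $|x^{k+l}|^2$ are both at most $K^{-r}$ with probability greater than $15/16$. Then (22) gives $l\alpha_{3K}^2\le CK^{-r}$.

With $A_K=K^r\alpha_K$, this implies $A_{3K}^2\le C\max\{A_K,1\}$. So $A_K$ is bounded along powers of $3$. Monotonicity gives $\alpha_k=O(k^{-r})$, and (21) follows.

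**Step 4: a flat objective.** Let $q\ge4$ be even. Take $f(x)=x^q/q$ on $[-1,1]$, continued by its tangent lines, with exact gradients. Fix $\chi\in(0,1)$ with $\chi^{q-1}>\beta$, and choose $x^1>0$ small.

We show by induction that $\chi x^k\le x^{k+1}\le x^k$. The earlier inequalities give
$$0\le m^k\le\sum_{i\le k}\beta^{k-i}(x^i)^{q-1}\le C(x^k)^{q-1}.$$
Hence, if $x^1$ is small enough,
$$x^k\ge x^{k+1}\ge x^k\big(1-C\eta_k(x^k)^{q-2}\big)\ge\chi x^k.$$

It follows that $(x^{k+1})^{2-q}\le(x^k)^{2-q}+C\eta_k$. By (21),
$$|f'(x^k)|^2\ge c\,k^{-2(1-r)(q-1)/(q-2)}.$$
Since $2(1-r)<r$, we can choose $q$ so that the right side exceeds $k^{-r}$ for all large $k$. This is a contradiction in both parts. ∎
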